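# How Much Staleness Does Asynchronous Federated Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAsync mixes stale local models into a global model. We determine how fast it can converge on non-IID data when the devices, the staleness and the mixing weights are all chosen as favorably as possible. Consider $n$ smooth, strongly convex devices with exact gradients and a standard bound on the local step size. If the staleness is at most $K<n$, the optimal worst-case squared error after $T$ epochs is $\Theta((n-K)^3/(n^2T^2))$, for large $T$ and fixed problem constants. We also determine the dependence on those constants. In particular, linear convergence can be guaranteed exactly when $K\ge n$. Quadratic objectives behave differently: for every $n$, staleness three allows any polynomial rate, using schedules that do not depend on the data. With the same staleness, small steps and $n>48$, a server that applies stale gradients instead of mixing models cannot beat $1/T^2$.

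## 1 Introduction

In federated learning, many devices train one model while their data stay local. The data distributions differ, so individual devices have nonzero gradients at the global optimum. A server that hears from one device at a time is therefore pushed away from the optimum by each update.

Xie, Koyejo and Gupta [1] introduced FedAsync, in which the server replaces its model by a weighted average of that model and a possibly stale local model. Their abstract announces near-linear convergence for strongly convex problems. Their theorem has an additive error that grows with the staleness bound $K$, and they propose adaptive tuning of the mixing weights as future work. We ask how much any such tuning can achieve.

Analyses of asynchronous training usually measure the cost of delay, and mostly concern servers that apply gradients or model differences [2–4]. Servers that store gradients can converge linearly [5], but FedAsync stores none. Stale models are its only memory, and we show that too little staleness is itself an obstacle.

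The closest earlier results concern SGD without staleness. Rajput, Lee and Papailiopoulos [6] and Cha, Lee and Yun [7] prove lower bounds of order $T^{-2}$ for arbitrary permutations of the data with a constant step size. Shaw and Whalley [8] reduce the mean squared bias to fourth order in the step size by combining symmetric orderings with momentum. Memory lower bounds for exact operator splitting [9] are related in spirit, but concern a different class of algorithms.

The contributions of this paper are as follows. All of them concern smooth, strongly convex devices with exact gradients.

- For each $K<n$ we construct one problem on which every schedule is slow, even a schedule chosen with full knowledge of the problem. The bound allows regularization and unequal numbers of local steps, subject to a step-size condition (Theorem 1).
- We match this bound up to a universal constant for large $T$, and obtain linear convergence at $K=n$ (Theorem 2).
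- For quadratics, we show that staleness three cancels the non-IID bias to any prescribed order, for any number of devices (Theorem 3).
- We show that this cancellation relies on mixing models. It is impossible with small stale gradient steps when $n>16K$ (Theorem 4).

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Numbers of devices and global epochs |
| $x_t$, $x_*$ | Global model at epoch $t$, and the optimum |
| $t-\tau_t$, $K$ | Staleness and its upper bound |
| $\alpha_t$, $H_t$ | Mixing weight and number of local steps |
| $\gamma$, $\rho$ | Learning rate and regularization weight |
| $\mu$, $L$, $\kappa$ | Strong convexity, smoothness, and $L/\mu$ |
| $\zeta$, $R$ | Heterogeneity and initial distance |

## 2 Problem formulation

Device $i\in[n]=\{1,\dots,n\}$ has an objective $f_i:\mathbb R^d\to\mathbb R$ and computes its gradient exactly. The goal is to find the minimizer $x_*$ of $F=\frac1n\sum_i f_i$. We write
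$$\zeta^2=\frac1n\sum_i\|\nabla f_i(x_*)\|^2,\qquad R=\|x_0-x_*\|.$$
All vector norms are Euclidean.

## 3 Methodology

Fix $\gamma>0$ and $\rho\ge0$. A *schedule with staleness at most $K$* specifies, for each epoch $t\ge1$,
$$i_t\in[n],\qquad \max\{0,t-K\}\le\tau_t\le t-1,\qquad 1\le H_t\le H_{\max},\qquad \alpha_t\in[0,1].$$
Thus $K=1$ means that every device reads the latest model.

**Algorithm 1 (FedAsync [1], epoch $t$).**

1. Device $i_t$ starts from $z_0=x_{\tau_t}$.
2. For $0\le h<H_t$, it computes $z_{h+1}=z_h-\gamma\big(\nabla f_{i_t}(z_h)+\rho(z_h-z_0)\big)$.
3. The server sets $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{H_t}$.

We call steps 1 and 2 *task $t$*. When $H_t=1$, the value of $\rho$ has no effect.

**Remark 1.** Our lower bounds hold for each individual schedule. They therefore cover every staleness function and every adaptive or randomized rule for the weights. Our upper bounds assume that the scheduler controls the arrivals. In Theorem 3, a device may have up to three results waiting at the server.

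**Remark 2.** Staleness lets several models coexist. Let $U_i(x)=x-\gamma\nabla f_i(x)$. The four epochs
$$x_1=U_ix_0,\qquad x_2=U_jx_0,\qquad x_3=U_ix_1,\qquad x_4=\tfrac12x_3+\tfrac12U_jx_2$$
have staleness at most two and apply the map
$$G_{ij}=\tfrac12(U_i^2+U_j^2).\tag{1}$$
Every read of an old model involves at least one gradient step. This matters: if a task could return its input unchanged, staleness three would suffice to preserve a base point while accumulating its full gradient.

## 4 Convergence analysis

**Definition 1 (Smoothness).** A differentiable function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition 2 (Strong convexity).** A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex.

Throughout, every $f_i$ has both properties, with $\mu>0$. For $1\le K<n$, define
$$\Psi=\frac{\kappa(n-K)^2}{n}\,\min\Big\{1,\frac{\kappa(n-K)}n\Big\}.$$
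All proofs are in the appendix.

**Theorem 1 (Lower bound for every schedule).** Let $1\le K<n$, $L\ge2\mu$ and $\zeta>0$. There are objectives on $\mathbb R^n$ with these parameters, and a starting point with $R=\zeta/\mu$, such that the following holds. If $T\ge\kappa n$ and $\gamma H_{\max}(L+\rho)\le1$, then every schedule with staleness at most $K$ satisfies
$$\min_{t\le T}\|x_t-x_*\|^2\ \ge\ c_0\,\frac{\Psi\zeta^2}{\mu^2T^2},$$
where $c_0>0$ is a universal constant.

The step-size condition includes the choice $\gamma=T^{-1/2}$, $H_{\max}=O(T^{1/5})$ from [1], for fixed $\rho$ and large $T$.

**Theorem 2 (Matching schedules).** Take $H_t=1$, $\rho=0$ and $\gamma=1/L$, and let $T$ be a multiple of $n$.

(a) If $K<n$, there is a random schedule with staleness at most $K$ and weights in $(0,1)$, depending only on $n,K,\mu,L$, such that
$$\mathbb E\|x_T-x_*\|^2\le C_0\Big(\frac{\Psi\zeta^2}{\mu^2T^2}+\frac{\kappa^3n^3R^2}{T^3}\Big),$$
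where $C_0$ is a universal constant.

(b) If $K\ge n$, a periodic schedule with weights $\alpha_t=1/(t-\tau_t+1)$ gives
$$\|x_T-x_*\|^2\le e^{-T/(\kappa n)}R^2.$$

Part (b) simply reproduces gradient descent, using the example staleness function of [1]. Theorem 1 shows that reducing the staleness from $n$ to $n-1$ already destroys the linear rate.

**Theorem 3 (Any order with staleness three).** For all integers $n\ge2$ and $p\ge1$, there is a periodic schedule with staleness at most three, $H_t=1$, and weights in $(0,1)$, with the following property. For all quadratic objectives in any dimension, all $\gamma\le1/L$ and all $k\ge0$,
$$\|x_{kJ}-x_*\|\le(1-\gamma\mu/2)^kR+C(\gamma L)^p\,\zeta/\mu.\tag{2}$$
The schedule, its period $J$ and the constant $C$ depend only on $n$ and $p$. In particular, for large multiples $T$ of $J$, the choice $\gamma=2pJ\log T/(\mu T)$ gives
$$\|x_T-x_*\|=O\big((\log T/T)^p\big).$$
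For $p=2$, inequality (2) also holds for an explicit schedule with staleness at most two, period $8n^2$, and weights in $\{\frac12,1\}$.

**Theorem 4 (Stale gradients do not suffice).** Let $n>16K$. There are quadratic objectives on $\mathbb R^n$ and a starting point, with $\mu=\frac12$, $L=4$ and $\zeta=R=1$, such that every sequence
$$x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{\tau_t}),\qquad 0\le\eta_t\le10^{-3}K^{-2},\qquad 1\le t-\tau_t\le K,$$
satisfies $\|x_T-x_*\|\ge1/(54T)$ for all $T\ge1$.

For $K=1$, this recursion is FedAsync with one local step and $\eta_t=\alpha_t\gamma$. So, for small single steps and many devices, Theorem 3 needs both staleness and model mixing.

## 5 Discussion

For large $T$, Theorems 1 and 2 give the following worst-case rates under the best schedule.

| Staleness bound | Squared distance to the optimum |
|---|---|
| $K\le n-n/\kappa$ | $\Theta\big(\kappa(n-K)^2\zeta^2/(n\mu^2T^2)\big)$ |
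| $n-n/\kappa\le K<n$ | $\Theta\big(\kappa^2(n-K)^3\zeta^2/(n^2\mu^2T^2)\big)$ |
| $K\ge n$ | at most $e^{-T/(\kappa n)}R^2$ |

The lower bound comes from counting devices. A model in which the devices' contributions are balanced can be read at most $K$ times. The remaining $n-K$ devices must restore the balance while reading displaced models. Our objective converts a displacement in any direction into a bias of one fixed sign, which nonnegative weights cannot cancel. Creating bias through a jump in curvature is familiar from shuffling lower bounds [7, 10]. Here the jump lies on a cone whose opening is chosen from $K$, $n$ and $\kappa$. The matching upper bound uses the shifted reference points of Mishchenko, Khaled and Richtárik [11].

On quadratics, a run is an average of products of affine maps. Averaging over independent uniform choices of devices would give gradient descent. Theorem 3 matches the necessary moments of this average while keeping only three models alive. The moment viewpoint is inspired by cubature on Wiener space [12], and the forward-then-reversed ordering is the one used in [6, 8]. The classical second-order barrier for splitting with positive coefficients [13] concerns exact flows, so it does not apply to these gradient steps.

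Theorem 3 is an existence result. We give no useful bound on $J$ or $C$ and make no claim of practical speed.

## 6 Conclusion

Under the stated step-size condition, we determined the best worst-case rate that tuning can give FedAsync on smooth, strongly convex, non-IID problems. A linear rate requires staleness at least the number of devices, whereas staleness three gives every polynomial rate on quadratics. Two questions about quadratics remain open: whether staleness two gives every polynomial rate, and whether staleness independent of $n$ can give a linear rate.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**The objectives.** Put
$$r=n-K,\qquad \beta=r/n,\qquad \sigma=\min\{1,(\beta\kappa)^{-1/2}\}.$$
Write $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $g_1,\dots,g_n\in\mathbb R^{n-1}$ be the vertices of a centered regular simplex, with $\|g_i\|=\zeta$. For real weights $w_i$ with sum $W$,
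$$\Big\|\sum_i w_ig_i\Big\|^2=\frac{n\zeta^2}{n-1}\sum_i(w_i-W/n)^2.$$
By Cauchy–Schwarz, every set $I$ of devices therefore satisfies
$$\sum_{i\in I}w_i\ \ge\ \frac{|I|}nW-\frac{\sqrt{|I|}}\zeta\Big\|\sum_iw_ig_i\Big\|.\tag{3}$$

Let $d(x)$ be the distance from $x$ to the cone $\{\|u\|\le\sigma y\}$. Define
$$F(x)=\frac\mu2\|x\|^2+\frac L4d(x)^2,\qquad f_i(x)=F(x)+\langle g_i,u\rangle,\qquad x_0=(0,\zeta/\mu).$$
The function $d^2/2$ is convex and $1$-smooth. So each $f_i$ is $\mu$-strongly convex and $L$-smooth, $x_*=0$, and the heterogeneity is $\zeta$.

The gradient of $d^2/2$ is the projection onto the polar cone $\{y\le-\sigma\|u\|\}$. It has norm $d(x)$, so its last coordinate is at most $-\sigma d(x)/\sqrt2$. This gives the first of the inequalities
$$b(x):=\mu y-\partial_yF(x)\ge\frac{L\sigma}3d(x),\qquad \|\nabla_uF(x)\|\le L\|u\|,\qquad \|u\|\le\sigma y+2d(x).\tag{4}$$
The second holds because $\nabla_uF(0,y)=0$ by symmetry. The third holds because $\|u\|-\sigma y$ is $2$-Lipschitz and nonpositive on the cone.

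**Lemma 1 (One task).** Suppose device $i$ takes $H$ steps from $(u,y)$, where $y\ge0$, and returns $(u',y')$. Put $\eta=\gamma\sum_{j<H}(1-\gamma\rho)^j\in[\gamma,1/L]$. There is a number $e\ge0$ such that, with $a=\sigma y+3e$:

(a) $y'\ge(1-\eta\mu)y+\eta L\sigma e/9$;

(b) $\|u'-u+\eta g_i\|\le3\eta La$;

(c) $\eta\zeta\le27a$ if $H\ge2$;

(d) $\|u\|\le29a$.

*Proof.* Write the local iterates as $z_h=(u_h,y_h)$. Put $\theta=1-\gamma(\rho+\mu)$, $\vartheta=1-\gamma\rho$ and $\omega_h=\gamma\sum_{j<h}\vartheta^j$. Since $1-1/H\le\theta\le\vartheta\le1$, the powers of $\theta$ and $\vartheta$ with exponents $0,\dots,H-1$ lie in $[1/3,1]$. In particular, $\eta\le\gamma H\le3\eta$. Solving the local recursion gives
$$y_h=y+\gamma\sum_{j<h}\theta^{h-1-j}\big(b(z_j)-\mu y\big),\qquad u_h=u-\omega_hg_i-\gamma\sum_{j<h}\vartheta^{h-1-j}\nabla_uF(z_j).$$

Set $e=\frac3{L\sigma H}\sum_{h<H}b(z_h)$. The first identity gives (a), and also $y_h\le y+e/3$. By (4), the average of $d(z_h)$ over $h<H$ is at most $e$. Hence the average of $\|u_h\|$ over $h<H$ is at most $a$.

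The second identity now gives $\|u_h-u+\omega_hg_i\|\le\gamma HLa$ for $h\le H$. This proves (b), and shows that
$$\frac1H\sum_{h<H}\|u-\omega_hg_i\|\le2a.$$
For $H\ge2$, pair $h$ with $H-1-h$. The triangle inequality gives
$$4a\ge\frac{\gamma\zeta}{3H}\sum_{h<H}|H-1-2h|=\frac{\gamma\zeta}{3H}\Big\lfloor\frac{H^2}2\Big\rfloor\ge\frac{4\gamma H\zeta}{27}.$$
This proves (c), and then $\|u\|\le2a+\eta\zeta\le29a$. For $H=1$ we already have $\|u\|\le a$. ∎

By (a), every global model has $y_t\ge0$. We write $\eta_s,e_s,a_s$ for the quantities of Lemma 1 belonging to task $s$.

**Lemma 2 (Unbalanced reads are unavoidable).** Let $\ell\ge n/2$, and give tasks $1,\dots,t$ weights $p_s\ge0$. Suppose the window $\mathcal W=\{s\in[t]:t-s+1\le\ell\}$ has weight at least $3/4$. Put
$$m_j=\sum_{s=1}^jp_sg_{i_s},\qquad \Delta=\frac{\sqrt r\,\zeta}{80\ell},$$
and call $j$ *balanced* if $\|m_j\|\le\Delta$. If $t$ is balanced, then the tasks $s$ for which $\tau_s$ is unbalanced have total weight at least $\beta/2$.

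*Proof.* The balanced indices include $0$ and $t$. They cut $[t]$ into *gaps* $(j,j']$ between consecutive balanced indices. Cover $\mathcal W$ by $\lceil2\ell/n\rceil\le4\ell/n$ disjoint half-open intervals of length $n/2$, called *cells*. Every gap that meets $\mathcal W$ ends in a cell. Call such a gap *internal* if both endpoints lie in that cell, and *crossing* otherwise. At most one crossing gap ends in each cell.

The internal gaps of a cell together form an interval with balanced endpoints and fewer than $n/2$ tasks. Apply (3) to these tasks, with $I$ the set of absent devices. Their total weight is at most $2\sqrt{2n}\,\Delta/\zeta\le3n/(80\ell)$. Summing over the cells, the crossing gaps have total weight at least $3/4-12/80=3/5$.

Consider a crossing gap $(j,j']$ of weight $W$. Choose $r$ devices that do not occur among its first $K$ tasks. Any task $s$ of these devices in the gap has $j<s-K\le\tau_s<j'$, so $\tau_s$ is unbalanced. By (3), these tasks have weight at least $\beta W-2\sqrt r\,\Delta/\zeta$. Summing over the crossing gaps gives at least
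$$\frac{3\beta}5-\frac{4\ell}n\cdot\frac{2r}{80\ell}=\frac\beta2.\qquad∎$$

**The induction.** Set $c=10^{-8}$ and
$$\lambda=\max\Big\{\gamma,\frac n{40\mu T}\Big\},\quad \ell=20\lambda\mu T,\quad D=\frac{c\sqrt r\,\zeta}{\mu T},\quad Y=\beta\kappa\sigma D,\quad \nu=\frac{\beta\lambda L\sigma}{2000}.$$
The assumptions imply
$$\lambda L\le1,\quad \ell\ge\frac n2,\quad \beta L\sigma^2\le\mu,\quad \sigma Y\le D,\quad y_0\ge22Y,\quad \frac D\lambda=\frac{20c\sqrt r\,\zeta}\ell\le\frac{40c\,\zeta}{\sqrt n}.\tag{5}$$
We claim that
$$y_t+\nu\|u_t\|\ge\phi(t):=Y(2-t/T)\qquad(0\le t\le T).\tag{6}$$
Since $\nu\le1$, this gives $\|x_t\|^2\ge Y^2/2=c^2\Psi\zeta^2/(2\mu^2T^2)$, which is the theorem.

The claim holds at $0$. Suppose that $t$ is the first epoch at which it fails.

*Step 1: Express $x_t$ as an average.* Let $x'_s$ be the output of task $s$. Define
$$\lambda_s=\max\{\lambda,\eta_s\},\qquad \hat x_s=(\hat u_s,\hat y_s)=x_{\tau_s}+\frac{\lambda_s}{\eta_s}(x'_s-x_{\tau_s}).$$
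Then $x'_s$ is a convex combination of $x_{\tau_s}$ and $\hat x_s$. Unrolling the server updates gives a probability vector $(p_0,\dots,p_t)$ with
$$x_t=p_0x_0+\sum_{s=1}^tp_s\hat x_s.\tag{7}$$
Note that $\lambda_sL\le1$. Also, $\lambda_s>\lambda$ forces $\lambda_s=\eta_s>\gamma$, and hence $H_s\ge2$. Lemma 1 therefore gives
$$\hat y_s\ge y_{\tau_s}+\lambda_s\big(L\sigma e_s/9-\mu y_{\tau_s}\big)\ge y_{\tau_s}/2+\lambda L\sigma e_s/9,\tag{8}$$
$$\|\hat u_s+\lambda g_{i_s}\|\le\|u_{\tau_s}\|+3\lambda_sLa_s+(\lambda_s-\lambda)\zeta\le60a_s.\tag{9}$$

*Step 2: Bound each term of the average.* We show that, for $s\le t$,
$$\hat y_s\ge\phi(\tau_s)-5\lambda\mu Y+\lambda L\sigma e_s/20.\tag{10}$$
If $y_{\tau_s}\ge4Y$, this follows from (8). So assume $y_{\tau_s}<4Y$.

If $\lambda_s>\lambda$, then (5) and Lemma 1(c) give $D/(40c)\le\lambda\zeta\le27(4D+3e_s)$. Hence $e_s\ge36D$, and $L\sigma e_s/9\ge4\mu Y$. The expression multiplying $\lambda_s$ in (8) is then nonnegative. Whether $\lambda_s$ equals or exceeds $\lambda$, we obtain
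$$\hat y_s\ge y_{\tau_s}-4\lambda\mu Y+\lambda L\sigma e_s/9.$$
Claim (6) holds at $\tau_s<t$. With Lemma 1(d), it gives
$$y_{\tau_s}\ge\phi(\tau_s)-29\nu(4\sigma Y+3e_s)\ge\phi(\tau_s)-\lambda\mu Y-\lambda L\sigma e_s/20.$$
The last two inequalities imply (10).

*Step 3: Use the failure at $t$.* Let $\mathcal W$ be the window of Lemma 2, and put $q=1-\sum_{s\in\mathcal W}p_s$. A task outside $\mathcal W$ has $t-\tau_s>\ell$, so $\phi(\tau_s)\ge\phi(t)+20\lambda\mu Y$. By (5), $y_0$ satisfies the same lower bound. Averaging (10) according to (7), and using the failure of (6), we get
$$20\lambda\mu Yq+\frac{\lambda L\sigma}{20}\sum_{s=1}^tp_se_s+\nu\|u_t\|<5\lambda\mu Y.$$
Consequently,
$$q\le\tfrac14,\qquad \sum_{s=1}^tp_se_s\le100\beta D,\qquad \|u_t\|\le10^4D.\tag{11}$$

Also $y_t\le2Y$, so (7) and (8) give $\sum_{s\ge1}p_sy_{\tau_s}\le4Y$. Hence $\sum_{s\ge1}p_sa_s\le304D$. With $m_j$ as in Lemma 2, inequality (9) yields
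$$\lambda\|m_j\|\le\Big\|\sum_{s=1}^jp_s\hat u_s\Big\|+2\cdot10^4D\qquad(j\le t).\tag{12}$$
Since $u_0=0$, it follows that $\lambda\|m_t\|\le3\cdot10^4D$.

*Step 4: The case $\lambda>\gamma$.* Here $\ell=n/2$, so at least $n/2$ devices are absent from $\mathcal W$. Let $W=1-p_0\le1$. The tasks of these devices have total weight at most $W-3/4$. By (3),
$$W-\tfrac34\ge\tfrac12W-\sqrt n\,\|m_t\|/\zeta.$$
Thus $\|m_t\|\ge\zeta/(4\sqrt n)$. But Step 3 and (5) give $\|m_t\|\le0.012\,\zeta/\sqrt n$, a contradiction.

*Step 5: The case $\lambda=\gamma$.* Here $\hat x_s=x'_s$ for every $s$. Put $P_j=\prod_{j<k\le t}(1-\alpha_k)\le1$. The weights in (7) are $p_0=P_0$ and $p_s=\alpha_sP_s$. Therefore
$$\sum_{s=1}^jp_s\hat u_s=P_ju_j,\qquad P_jy_j\le y_t\le2Y.$$
For a task with $e_s\le400D$, Lemma 1(d) and (12) give
$$\lambda\|m_{\tau_s}\|\le29(2D+1200D)+2\cdot10^4D\le6\cdot10^4D\le\lambda\Delta.$$
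So $\tau_s$ is balanced. By Step 3, $t$ is balanced as well. By (11) and Markov's inequality, the tasks with $e_s>400D$ have weight at most $\beta/4$. This contradicts Lemma 2, and proves (6). ∎

### A.2 Proof of Theorem 2

**Part (b).** In each round of $n$ epochs, let every device read the round's initial model $z$. The $j$th arrival has staleness $j$ and weight $1/(j+1)$. The round ends at
$$z-\frac{n}{(n+1)L}\nabla F(z).$$
This step multiplies the distance to $x_*$ by at most $1-1/(2\kappa)$.

**Part (a).** Put $r=n-K$ and $k_0=12\kappa$. In round $k=0,1,\dots$, draw a new uniform permutation $\pi$ of the devices, and set
$$\eta=\frac6{n\mu(k+k_0)}\le\frac1{2nL},\qquad M=\gamma/\eta\ge2n.$$
Write $z_0,\dots,z_n$ for the global models in this round. For $j\le K$, device $\pi(j)$ reads $z_0$ and receives weight $1/(M-K+j)$. For $j>K$, it reads $z_{j-1}$ and receives weight $1/M$. Then
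$$z_K=z_0-\eta\sum_{j\le K}\nabla f_{\pi(j)}(z_0),\qquad z_j=z_{j-1}-\eta\nabla f_{\pi(j)}(z_{j-1})\quad(j>K).$$

Following [11], define
$$\delta_j=\eta\sum_{l>j}\nabla f_{\pi(l)}(x_*),\qquad v_j=z_j-x_*-\delta_j.$$
We have $\delta_0=\delta_n=0$. Sampling without replacement gives $\mathbb E\|\delta_j\|^2\le\eta^2r\zeta^2$ for $j\ge K$. Contraction of a gradient step gives $\|v_K\|\le(1-K\eta\mu)\|v_0\|$.

For $K\le j<n$, we have $v_{j+1}=v_j-\eta G$, where $G=\nabla f_{\pi(j+1)}(z_j)-\nabla f_{\pi(j+1)}(x_*)$. Comparing with the gradient at $x_*+v_j$ gives
$$\|v_{j+1}\|\le(1-\eta\mu)\|v_j\|+\eta L\|\delta_j\|.\tag{13}$$
Alternatively, strong convexity and cocoercivity give $2\langle z_j-x_*,G\rangle\ge\mu\|z_j-x_*\|^2+\|G\|^2/L$. Hence
$$\begin{aligned}\|v_{j+1}\|^2&\le\|v_j\|^2-\eta\mu\|v_j+\delta_j\|^2-\frac\eta{2L}\|G\|^2+2\eta\langle\delta_j,G\rangle\\&\le(1-\eta\mu/2)\|v_j\|^2+3\eta L\|\delta_j\|^2.\end{aligned}\tag{14}$$

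Let $E_k=\mathbb E\|x_{kn}-x_*\|^2$ and $h=n\eta\mu\le1/2$. By (13) and Minkowski's inequality,
$$\sqrt{E_{k+1}}\le e^{-h}\sqrt{E_k}+\eta^2Lr^{3/2}\zeta.$$
Convexity of the square and $1-e^{-h}\ge h/2$ then give
$$E_{k+1}\le e^{-h}E_k+2\eta^4L^2r^3\zeta^2/h.$$
By (14), we also have $E_{k+1}\le e^{-h/2}E_k+3\eta^3Lr^2\zeta^2$. Taking the better bound,
$$E_{k+1}\le e^{-3/(k+k_0)}E_k+\frac{648\,\Psi\zeta^2}{n^2\mu^2(k+k_0)^3}.$$
Multiply by $(k+k_0+1)^3$, use $e^{-1/s}\le s/(s+1)$, and sum over the rounds. This gives
$$(k+k_0)^3E_k\le k_0^3R^2+O\big(k\Psi\zeta^2/(n^2\mu^2)\big).$$
Setting $k=T/n$ completes the proof. ∎

### A.3 Proof of Theorem 3

A *block* is a finite schedule that reads only its initial model and the models it produces. Blocks can be concatenated without increasing the staleness. On quadratics the maps $U_i$ are affine, so a block applies a convex combination $P(U_1,\dots,U_n)$ of products of these maps. We call such products *words*.

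**Step 1: An algebraic condition.** Let $\mathcal A$ be the finite-dimensional algebra of real polynomials in noncommuting variables $S,Z_1,\dots,Z_{n-1}$, with all monomials of degree greater than $p$ set to zero. Give it the Euclidean norm of the coefficients. Let $\mathcal V$ be the span of the monomials whose rightmost letter is some $Z_a$, and let $\Pi$ be the coordinate projection onto $\mathcal V$. For $Q\in\mathcal A$ and real $s,s'$,
$$\Pi\big(e^{sS}Qe^{s'S}\big)=e^{sS}\,\Pi Q.\tag{15}$$

Choose an orthonormal basis $\xi_1,\dots,\xi_{n-1}$ of the mean-zero functions on $[n]$ under the uniform distribution. Put $Y_i=\sum_a\xi_a(i)Z_a$. Say that a block has *order $p$* if
$$\Pi P(1+S+Y_1,\dots,1+S+Y_n)=0.$$

We first show that repeating a block of order $p$ gives (2), provided its first weight is at least $1/2$. The empty word has coefficient $\prod_t(1-\alpha_t)\le1/2$. Every other word is $(1-\gamma\mu)$-Lipschitz. So the block is $(1-\gamma\mu/2)$-Lipschitz.

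If $\zeta=0$, the block fixes $x_*$ and (2) follows. Otherwise, represent $x$ by $(x-x_*,\zeta/L)$. Then $U_i=I+X_i$, where
$$X_i=-\gamma\begin{pmatrix}\nabla^2f_i&L\nabla f_i(x_*)/\zeta\\0&0\end{pmatrix},\qquad \|X_i\|\le(1+\sqrt n)\gamma L.$$
Substitute $S=\frac1n\sum_iX_i$ and $Z_a=\frac1n\sum_i\xi_a(i)X_i$ into the untruncated polynomial. This makes $1+S+Y_i=U_i$.

The matrix $S$ annihilates the vector representing $x_*$, so monomials ending in $S$ contribute nothing at that point. The constant term of $P$ is $1$. By the order condition, every remaining monomial has degree greater than $p$. The block therefore moves $x_*$ by at most $C'(\gamma L)^{p+1}\zeta/L$, where $C'$ depends only on the block and $n$. Summing a geometric series gives (2).

It remains to construct the block. For any $m>0$, the substitution $S\mapsto S/m$, $Z_a\mapsto Z_a/\sqrt m$ is an automorphism of $\mathcal A$ that commutes with $\Pi$. We may therefore check the order condition with the letters
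$$U_i=1+\frac Sm+\frac{Y_i}{\sqrt m}.\tag{16}$$

**Step 2: A block of order two.** Multiply the $n^2$ maps $G_{ij}$ of (1) in any fixed order, and then in the reverse order. Call the product $\Gamma$. It is a block of $8n^2$ epochs with staleness at most two.

Write $U_i=1+X_i$ formally, and put $\bar X=\frac1n\sum_iX_i$. Each factor has the form $1+a+b$, with $a=X_i+X_j$ and $b=(X_i^2+X_j^2)/2$. Because the list of factors is a palindrome, the degree-two part of their product is
$$\tfrac12\Big(\sum a\Big)^2+\sum\big(b-\tfrac12a^2\big).$$
Here $\sum a=4n^2\bar X$ and $\sum(b-a^2/2)=-2n^2\bar X^2$. Thus
$$\Gamma=(1+\bar X)^{4n^2}+\text{terms of degree at least three in the }X_i.$$
So $\Gamma$ has order two, which proves the last assertion of the theorem.

With the letters (16), we have $\Gamma=1+4n^2S/m+O(m^{-3/2})$. As $m\to\infty$ through multiples of $4n^2$,
$$B_m:=\Gamma^{m/(4n^2)}\longrightarrow e^S\quad\text{in }\mathcal A.\tag{17}$$

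**Step 3: Carrying a third model.** For any word $W$ of length $m$ and any $w\in[0,1]$, the map
$$(1-w)B_m+wW\tag{18}$$
is a block with staleness at most three. To see this, note that $B_m$ is a product of $m/2$ maps $G_{ij}$. Use $m$ triples of epochs, with two consecutive triples for each factor $G_{ij}$. In triple $k$, proceed as follows.

- If $k$ is odd, devices $i,j$ act at epochs $3k-2,3k-1$. Both read $x_{3k-4}$, or $x_0$ when $k=1$. Both have weight $1$.
- If $k$ is even, the same devices act at epochs $3k-2,3k-1$. They read $x_{3k-5}$ and $x_{3k-4}$, with weights $1$ and $1/2$ respectively.
- Epoch $3k$ reads $x_{3k-3}$ and applies the next letter of $W$. Its weight is $1$ if $k<m$, and $w$ if $k=m$.

Then $x_{3m-1}=B_mx_0$, and the last epoch produces (18).

**Step 4: Words provide corrections in every direction.** We show that there are elements $W_1,\dots,W_q\in\mathcal A$ with two properties:

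(i) Along one common sequence of multiples $m$ of $4n^2$ tending to infinity, each $W_l$ is a limit of words $W_{l,m}$ of length $m$ in the letters (16).

(ii) Every nonzero linear functional on $\mathcal V$ is positive on some $\Pi W_l$.

Let $\mathbf W_m$ be a product of $m$ independent, uniformly chosen letters (16). Multiplying a partial product $Q$ by one more letter adds $m^{-1/2}QY_i+m^{-1}QS$. The first term has conditional mean zero. So the expected fourth power of the norm grows by a factor of at most $1+O(1/m)$, and $\mathbb E\|\mathbf W_m\|^4$ is bounded in $m$. Along a subsequence, $\mathbf W_m$ therefore converges in distribution to some $\mathbf W$, and its first two moments converge.

Since $\mathbb E\mathbf W_m=(1+S/m)^m$, we have $\mathbb E\,\Pi\mathbf W=0$.

Now fix a linear functional $\psi$ on $\mathcal V$. Expand $\mathbf W_m$ according to the positions and indices of its $Z$ letters. The resulting products of the $\xi_a$ are orthonormal random variables. The second moment of $\psi(\Pi\mathbf W_m)$ is thus a sum of squares. These are Riemann sums, and their limit is
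$$\mathbb E\,\psi(\Pi\mathbf W)^2=\sum_{k=1}^p\ \sum_{a_1,\dots,a_k}\ \int_{\substack{s_1,\dots,s_k\ge0\\s_1+\dots+s_k\le1}}\psi\big(e^{s_1S}Z_{a_1}\cdots e^{s_kS}Z_{a_k}\big)^2\,ds.$$
If this is zero, each polynomial being squared vanishes on an open set. All its coefficients then vanish, so $\psi$ is zero on every monomial $S^{d_1}Z_{a_1}\cdots S^{d_k}Z_{a_k}$. These monomials span $\mathcal V$, so $\psi=0$.

For $\psi\ne0$, the variable $\psi(\Pi\mathbf W)$ therefore has mean zero and positive variance. It is positive at some point of the support of $\mathbf W$. By compactness of the unit sphere of functionals, finitely many support points suffice for (ii). Each support point of $\mathbf W$ is a limit of support points of $\mathbf W_m$ along the subsequence, which gives (i).

**Step 5: Placing the corrections in time.** We next choose $N$ and indices $l_1,\dots,l_N$ so that every nonzero functional is positive on at least one of
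$$v_k=e^{(k-1)S}\,\Pi W_{l_k},\qquad k\in[N].$$
Choose the indices independently and uniformly from $[q]$. Left multiplication by $e^S$ is invertible on $\mathcal V$. By (ii), a fixed nonzero functional is therefore nonpositive on all the $v_k$ with probability at most $(1-1/q)^N$.

This event depends on the functional only through its signs on the $Nq$ vectors $e^{(k-1)S}\Pi W_l$. The standard count of faces of a hyperplane arrangement shows that there are $O((Nq)^{\dim\mathcal V})$ such sign patterns. For large $N$, a union bound gives a successful choice.

For this choice, the vectors $v_k$ span $\mathcal V$. Moreover, no nonzero functional is nonnegative on all of them. By Stiemke's theorem of the alternative,
$$\sum_k\omega_kv_k=0\quad\text{for some }\omega_1,\dots,\omega_N>0.\tag{19}$$

**Step 6: Exact cancellation.** Concatenate $N$ blocks of the form (18), and define
$$\Phi_m(w)=\Pi\prod_{k=1}^N\big((1-w_k)B_m+w_kW_{l_k,m}\big),\qquad w\in\mathbb R^N,$$
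with the factors written from left to right. By (17) and (i), these polynomial maps of degree at most $N$ converge coefficientwise to a map $\Phi$. By (15),
$$\Phi(0)=0,\qquad \partial_k\Phi(0)=v_k.$$
The derivative at $0$ is surjective, and its kernel contains the positive vector $\omega$ of (19). The implicit function theorem gives a curve of zeros $w(s)=s\omega+o(s)$. For small $s>0$, this is a zero in $(0,1)^N$ at which the derivative is still surjective.

A zero with surjective derivative persists under small changes of the coefficients, again by the implicit function theorem. So, for some finite $m$, the map $\Phi_m$ has such a zero in $(0,1)^N$. This gives a block of order $p$ with staleness at most three.

Finally, with $m$ fixed, replace every weight equal to $1$ by $1-\varepsilon$. The coefficients of $\Phi_m$ depend continuously on $\varepsilon$, so a nearby zero exists for small $\varepsilon>0$. All weights now lie in $(0,1)$, and the first is at least $1/2$. Step 1 completes the proof. ∎

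### A.4 Proof of Theorem 4

Use the simplex of Section A.1 with $\zeta=1$, and set
$$f_i(u,y)=\tfrac12\|u\|^2+\tfrac32y^2+(1+y)\langle g_i,u\rangle,\qquad x_0=(0,-1).$$
The Hessian eigenvalues are $1$ and $2\pm\sqrt2$, and $x_*=0$. Define
$$[x,x']=\langle u,u'\rangle-yy',\qquad Q(x)=[x,x]-2y.$$
Direct calculation gives, for every device,
$$\langle\nabla Q(x),\nabla f_i(x)\rangle=3Q(x)-\|u\|^2-3y^2\le3Q(x)-\|x\|^2.$$

Write $G_t=\nabla f_{i_t}(x_{\tau_t})$, $r_t=\|x_{\tau_t}\|$ and $Q_t=Q(x_t)$. Expanding $Q$, and using $x_{t-1}-x_{\tau_t}=-\sum_{\tau_t<s<t}\eta_sG_s$, gives
$$Q_t-Q_{t-1}+3\eta_tQ_{\tau_t}\ \ge\ \chi_t:=\eta_tr_t^2+\eta_t^2[G_t,G_t]+2\eta_t\sum_{\tau_t<s<t}\eta_s[G_s,G_t].\tag{20}$$
We have $\|G_t-(g_{i_t},0)\|\le4r_t$ and $\langle g_i,g_j\rangle\ge-1/(16K)$. Together with $4r\le\frac1{32K}+128Kr^2$, these imply
$$[G_s,G_t]\ge\mathbf 1_{s=t}-\frac1{8K}-136K(r_s^2+r_t^2).\tag{21}$$

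Let $\bar\eta=10^{-3}K^{-2}$. Define weights backwards in time by
$$w_j=1-3\sum_{s\le T:\ \tau_s\ge j}\eta_sw_s,$$
so that $w_j=1$ for $j\ge T$. These weights are positive and nondecreasing, and satisfy $w_{j+K}\le2w_j$. Indeed, if these properties hold at all indices above $j$, then $w_j\le w_{j+1}$ and
$$w_{j+K}-w_j\le6K\bar\eta\,w_{j+2K}\le12K\bar\eta\,w_{j+K}\le w_{j+K}/2.$$

Multiply (20) by $w_t$ and sum over $t\le T$. By the definition of the weights, the left side equals $Q_T-w_0Q_0$.

For the right side, consider the pairs $(s,t)$ with $\tau_t<s\le t$. Each index occurs at most $K$ times in each role, and $w_t\le2w_s$. Summing over these pairs gives
$$\sum2w_t\eta_s\eta_t\le3K\sum_tw_t\eta_t^2,\qquad \sum2w_t\eta_s\eta_t(r_s^2+r_t^2)\le6K\bar\eta\sum_tw_t\eta_tr_t^2.$$
By (21),
$$\sum_tw_t\chi_t\ge\tfrac58\sum_tw_t\eta_t^2+(1-816K^2\bar\eta)\sum_tw_t\eta_tr_t^2\ge\tfrac12\sum_tw_t\eta_t^2.$$

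Finally, $Q_0=1$, $w_t\le1$ and $\sum_tw_t\eta_t=(1-w_0)/3$. Cauchy–Schwarz gives
$$Q_T\ge w_0+\frac{(1-w_0)^2}{18T}\ge\frac1{18T}.$$
Since $Q(x)\le3\|x\|$ whenever $\|x\|\le1$, we conclude that $\|x_T\|\ge1/(54T)$. ∎
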